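# Beating the Fast Gradient in Tracking Requires Nearly Quadratic Memory

Claude

*Autonomous unpublished manuscript*

*Abstract—* **A first-order method tracks the drifting minimum of a quadratic function whose Hessian is unknown but constant. The method has unlimited time to learn the Hessian, and every gradient it measures has a small relative error. We determine how the best steady-state error depends on memory, up to subpolynomial factors. Let $q$ be the dimension and $\kappa$ the condition number. A nested version of the Fast Gradient attains an error of $\kappa^{1/2+o(1)}$ drift steps with nearly linear memory. We prove that no randomized method with $q^2/\mathrm{polylog}\,\kappa$ bits does substantially better: for every $\eta>0$, a suitable power of the logarithm forces an error of $\kappa^{1/2-\eta}$. With $O(q^2\ln\kappa)$ bits the error falls to a constant number of drift steps. The lower bound holds already in dimension polylogarithmic in $\kappa$. It also gives a memory–query lower bound with the sharp exponent for stationary quadratic minimization.**

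## I. INTRODUCTION

Nesterov's Fast Gradient reduces the cost of strongly convex minimization from order $\kappa$ to order $\sqrt\kappa$ while storing two vectors [1]. Kosaty, Vakhitov, Granichin and Yuchi adapted it to a minimum point with unknown but bounded drift [2], a setting studied earlier in [3], [4]. Their experiments use a quadratic function with a constant Hessian. Under deterministic drift their method beats its gradient-only competitors but not the Kalman filter, which is given the Hessian.

A constant Hessian can be learned, and tracking never ends. So the advantage of the Kalman filter need not be one of information. A large-scale method could try to close the gap by accumulating a sketch, a low-rank model, quasi-Newton pairs or some other summary of the Hessian. We ask how large that summary must be.

Existing lower bounds do not answer this question. Madden, Becker and Dall'Anese [5] prove a tracking bound of order $\sqrt\kappa$ for span methods, with a changing Hessian in infinite dimension. They ask whether a bound for all times holds in finite dimension, or whether the class of methods must be restricted. Limitations of momentum under stochastic drift are studied in [6]. The bounds for randomized linear solvers [7]–[9] need a dimension larger than the number of queries, and say nothing once the matrix could have been read in full.

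Memory–query trade-offs are known for nonsmooth convex minimization [10], [11] and for feasibility problems [12], [13]. Their hard instances are not quadratic. For least squares, Sharan, Sidford and Valiant [14] prove a memory–sample bound at very high accuracy and conjecture that subquadratic memory forces a polynomial dependence on $\kappa$. Musco, Musco and Sidford [15] give evidence of such a dependence for finite-precision Lanczos iterations.

We allow gradient errors that are bounded relative to the gradient, a classical model [16]. In this model we prove that the exponent $1/2$ is optimal for all methods until the memory comes within polylogarithmic factors of the size of the Hessian.

Three ideas in the lower bound come from earlier work. Paying for the memory state against many hard-to-find vectors follows [10]. Nested time windows with resampled randomness follow [12]. The use of the unexplored Schur complement follows [7]. The new ingredients are a random matrix whose near-kernel has the sharp cost, a change of variables that proves this under noisy observations, and a way of multiplying these costs across scales. The upper bound combines an accelerated proximal point scheme [17] with iterative refinement.

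Section II states the problem and the algorithm. Section III gives the results, and Section IV compares the memory regimes. All proofs are in the Appendix.

## II. PROBLEM AND ALGORITHM FORMULATION

The task is to follow the minimum points $\theta_n\in\mathbb R^q$ of

$$f_n(x)=\tfrac12(x-\theta_n)^TQ(x-\theta_n).$$

At time $n$ the method selects one point $x_n$ and receives

$$Y_n=\nabla f_n(x_n)+\xi_n.$$

**Assumption 1.** The matrix $Q$ is constant and belongs to $\mathcal Q=\{Q=Q^T:\ \mu I\preceq Q\preceq\kappa\mu I\}$.

**Assumption 2.** The sequence $\theta_n$ is fixed in advance, and

$$\|\nabla f_{n+1}(x)-\nabla f_n(x)\|\le c,\qquad \|\theta_n\|\le R,$$

where $R\ge\sqrt\kappa\,c/\mu$.

**Assumption 3.** The noise is arbitrary, subject to

$$\|\xi_n\|\le\delta\,(\|\nabla f_n(x_n)\|+c).$$

Throughout, $1/\kappa\le\delta\le\delta_0$, where $\delta_0$ is a small absolute constant.

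*Note 1.* These functions satisfy the smoothness, convexity and drift assumptions of [2]. The minimum moves by at most $c/\mu$ per step. Assumption 3 replaces the zero-mean additive noise of [2].

A *method with $S$ bits* has a state $M_n\in\{0,1\}^S$ and a random seed $\omega$ of unlimited length, independent of the problem. It acts by

$$(\hat\theta_n,x_n)=\varphi_n(M_n,\omega),\qquad M_{n+1}=\psi_n(M_n,Y_n,\omega),$$

where $\varphi_n,\psi_n$ are arbitrary measurable maps. Computation between measurements is free. As in [2], we measure the steady-state mean squared error:

$$\mathcal E(S)^2=\inf_{\text{methods}}\ \sup_{Q,\,\theta,\,\xi}\ \limsup_{n\to\infty}\mathbb E\|\hat\theta_n-\theta_n\|^2.$$

The Nested Fast Gradient for Tracking (NFGT) is written below in units where $\mu=c=1$.

1) Set $\alpha=\delta^{1/8}$ and $s_j=\alpha^{2j}\kappa/\delta$. Let $j_*$ be the first index with $s_{j_*}\le1/8$. Set $\hat\theta=0$.

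2) Define the following subroutines.

   a) $\mathsf{Mul}(z)$: take one measurement $Y$ at $\tau z$, where $\tau=3\kappa R/(\delta\|z\|)$, and return $Y/\tau$. For $z=0$ return $0$.

   b) $\mathsf{Solve}_0(y)=y/s_0$.

   c) $\mathsf{Pass}_j(y)$: start from $u=v=0$ and repeat $\lceil8\alpha^{-1}\ln(1/\delta)\rceil$ times
   $$x=\frac{u+\alpha v}{1+\alpha},\qquad r=x-(s_{j-1}-s_j)\,\mathsf{Solve}_{j-1}(x)-y,$$
   $$u\leftarrow x-r,\qquad v\leftarrow(1-\alpha)v+\alpha x-r/\alpha.$$
   Return $\mathsf{Solve}_{j-1}(u)$.

   d) $\mathsf{Solve}_j(y)$: compute $z=\mathsf{Pass}_j(y)$ and $y'=y-s_jz-\mathsf{Mul}(z)$. Return $z+\mathsf{Pass}_j(y')$.

3) Repeat forever: measure at $\hat\theta$ and round the result to a vector $y$, with accuracy $1$. Replace $\hat\theta$ by $\hat\theta-\mathsf{Solve}_{j_*}(y)$, rounded with accuracy $1/\kappa$.

The vectors $u,v,z,y'$ kept during a call with argument $y$ are rounded with accuracy $\delta^3\|y\|/\kappa$.

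## III. MAIN RESULT

Put $\ell=\delta^{-1}\ln\kappa$. The letter $C$ denotes absolute constants.

**Theorem 1.** *Let $a\ge20$, $\kappa\ge\ell^{5a}$ and $S+q\le q^2\ell^{-a}$. Then*

$$\mathcal E(S)\ \ge\ \frac c\mu\,\ell^{-4a}\,\kappa^{1/2-9/a}.$$

**Theorem 2.** *NFGT uses $S\le Cq(\ln^2\kappa+\ln(R\mu/c))$ bits and satisfies*

$$\limsup_{n\to\infty}\|\hat\theta_n-\theta_n\|\le C\,\frac c\mu\Big(\frac\kappa{\delta^2}\Big)^{1/2+\varrho},\qquad \varrho=\frac{4\ln(20\ln(1/\delta))}{\ln(1/\delta)}.$$

**Theorem 3.** *If $S\ge C(q^2\ln\kappa+q\ln(R\mu/c))$, then $\mathcal E(S)\le9c/\mu$.*

*Note 2.* The drift used in Theorem 1 has a periodic linear term, which may be disclosed to the method. The measurements are $(I+E_n)\nabla f_n(x_n)$ plus a much smaller additive term. The zero-mean matrices $E_n$ are drawn in advance, independently of $Q$ and of the method. They describe a calibration error that fluctuates on several time scales.

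The proof also covers stationary minimization.

**Corollary 1.** *Assume the conditions of Theorem 1. A method with $S$ bits is given a unit vector $b$ and measurements $Qx-b+\xi$ with $\|\xi\|\le\delta(\|Qx-b\|+1/\kappa)$. Suppose it makes at most $\ell^{-4a}\kappa^{1/2-9/a}$ measurements. Then, for some $Q\in\mathcal Q$, some $b$ and some admissible noise, its output satisfies*

$$\mathbb E\|\hat\theta-Q^{-1}b\|^2\ge\frac{\ell^{-2a}}{64\mu^2}.$$

*Note 3.* The dimension need only be of order $\ell^{a}$ up to a further power of $\ell$. With exact arithmetic, conjugate gradients would then terminate after $\mathrm{poly}(\ell)$ steps. Under Assumption 3, every method with the stated memory needs nearly $\sqrt\kappa$ steps.

## IV. COMPARISON OF MEMORY REGIMES

Let $\kappa\to\infty$ and $\delta\to0$ with $\ln(1/\delta)=o(\ln\kappa)$, and let $R\mu/c$ be polynomial in $\kappa$. In Theorem 1 we may let $a$ grow so slowly that $\ell^a=\kappa^{o(1)}$. Table I summarizes the outcome.

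TABLE I: Best steady-state error, in units of $c/\mu$

| Memory $S$ in bits | Error | Theorems |
|---|---|---|
| from $Cq\ln^2\kappa$ to $q^2\ell^{-a}$, with $a\to\infty$ arbitrarily slowly | $\kappa^{1/2\pm o(1)}$ | 1 and 2 |
| at least $Cq^2\ln\kappa$ | at most $9$ | 3 |

For example, take $\delta=1/\ln\kappa$ and $q=\lceil\kappa^{0.01}\rceil$. Raising the memory from $Cq\ln^2\kappa$ to $q^{1.99}$ bits leaves the exponent at $1/2$. Raising it to $Cq^2\ln\kappa$ removes the dependence on $\kappa$. These statements are asymptotic, and we have not optimized the constants.

## V. CONCLUSIONS

Under small relative gradient errors, no compact summary of the Hessian closes the gap between momentum methods and methods that know the Hessian. The optimal exponent is that of the Fast Gradient throughout the subquadratic range.

The results leave a subpolynomial gap in the error and a gap of a power of $\ell$ in the memory threshold. The lower bound uses measurement errors that are correlated in time. We do not prove that the same threshold holds for exact gradients or for independent noise.

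## VI. APPENDIX

By scaling we take $\mu=c=1$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. Since $\delta\le\delta_0$, the number $\ell$ exceeds any prescribed absolute constant.

We use three published facts.

**(F1)** [18] The singular values of a standard Gaussian $n_1\times n_2$ matrix, $n_1\ge n_2$, lie within $\sqrt{n_1}\pm(\sqrt{n_2}+s)$ with probability at least $1-2e^{-s^2/2}$.

**(F2)** [19, Theorem 1] Let $\tilde x_n$ be predictable vectors, and let $\zeta_n$ be $N(0,\sigma^2)$ conditionally on the past. Put $\Sigma=\sum_n\tilde x_n\tilde x_n^T$ and fix $\beta>0$. With probability at least $1-e^{-s}$,

$$\Big\|(\Sigma+\beta^{-2}I)^{-1/2}\sum_n\zeta_n\tilde x_n\Big\|^2\le\sigma^2\big(\ln\det(I+\beta^2\Sigma)+2s\big).$$

**(F3)** [20] Under Lebesgue measure on $G\in\mathbb R^{r\times p}$, $r\le p$, the eigenvalues of $GG^T$ have density proportional to $\prod_{i<j}|s_i-s_j|\prod_is_i^{(p-r-1)/2}$.

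### A. One scale

The matrices defined here have many kernel vectors, but vectors close to the kernel are expensive to find.

**Definition.** For $2t\le p\le q$ and $\epsilon>0$, let $\pi_\epsilon$ be the law on $G\in\mathbb R^{2t\times p}$ with density $w_\epsilon/\mathcal Z_\epsilon$, where

$$w_\epsilon(G)=\det(\epsilon I+GG^T)^{-p/2}\,e^{-q\|G\|_F^2/2}.$$

Put $W=G^TG$. For a $t$-dimensional subspace $V\subset\mathbb R^p$, let $A$ be the compression of $W$ to $V$, and set

$$\chi(W,V)=\epsilon\,\mathrm{tr}(\epsilon I+A)^{-1}.$$

This is a soft count of the directions in $V$ whose Rayleigh quotient is of order $\epsilon$ or less.

**Lemma 1.** *(a) $\mathcal Z_{\epsilon/2}/\mathcal Z_\epsilon\le2^{t^2/2+t/4}e^{4tq\sqrt\epsilon}$.*

*(b) A matrix with law $\pi_\epsilon$ can be written as $\Lambda\Gamma/\sqrt q$, where $\Gamma$ is standard Gaussian and $\Lambda$ is an independent symmetric matrix with $\|\Lambda\|\le1$.*

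*Proof.* (a) Substitute $s_i=\sqrt\epsilon\,e^{2u_i}$ in (F3). Up to a factor independent of $\epsilon$,

$$\mathcal Z_\epsilon=\int_{\mathbb R^{2t}}\prod_{i<j}|\sinh(u_i-u_j)|\prod_i\phi_\epsilon(u_i)\,du,$$

$$\phi_\epsilon(u)=(1+\sqrt\epsilon\,e^{-2u})^{-p/2}\exp(-q\sqrt\epsilon\,e^{2u}/2).$$

Move each coordinate along the flow $\dot u=\tanh u$, and write $h_i=\tanh u_i$. The logarithmic derivative of $|\sinh(u_i-u_j)|$ is $1-h_ih_j$, and that of $du_i$ is $1-h_i^2$. Their sum is

$$t(2t+1)-\tfrac12\Big(\sum_ih_i\Big)^2-\tfrac12\sum_ih_i^2\le t(2t+1).$$

After time $\frac14\ln2$, the measure $\prod|\sinh(u_i-u_j)|\,du$ has grown by at most $2^{t^2/2+t/4}$.

At that time $\sinh u'=2^{1/4}\sinh u$, which implies $e^{\pm2u'}/\sqrt2\ge e^{\pm2u}-2$. Hence $\phi_{\epsilon/2}(u')\le e^{2q\sqrt\epsilon}\phi_\epsilon(u)$. Changing variables in $\mathcal Z_{\epsilon/2}$ proves (a).

(b) For a standard Gaussian $Z\in\mathbb R^{2t\times p}$,

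$$\det(I+GG^T/\epsilon)^{-p/2}=\mathbb E\,e^{-\|Z^TG\|_F^2/(2\epsilon)}.$$

So $\pi_\epsilon$ is a mixture of laws with independent $N(0,(qI+ZZ^T/\epsilon)^{-1})$ columns. Take $\Lambda=(I+ZZ^T/(q\epsilon))^{-1/2}$, with $Z$ drawn from the mixing law. ∎

**Lemma 2.** *Let $G\sim\pi_\epsilon$. Let an observation $h$ have conditional density $\mathcal L(h\mid W)$, and let $V=V(h)$ be a $t$-dimensional subspace. Call $(G,h)$ regular if $\|G\|\le2$ and*

$$\mathcal L(h\mid W+\Delta)\ge\mathcal L(h\mid W)\,e^{-t\|\Delta\|_*/64}\tag{1}$$

*for all symmetric $\Delta$ with $\Delta V=0$ and $\|\Delta\|\le4$. Then*

$$\mathbb E\big[\mathbf 1_{\rm regular}\,e^{t\chi(W,V)/8}\big]\le2^{t/4}e^{4tq\sqrt\epsilon}.$$

*Proof.* Fix $h$, and use coordinates in which $V$ is spanned by the first $t$ basis vectors. Rotate the rows of $G$ by an orthogonal matrix that depends only on the first $t$ columns, so that

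$$G=\begin{pmatrix}U&B\\0&Z\end{pmatrix},\qquad A=U^TU,\qquad Z\in\mathbb R^{t\times(p-t)}.$$

For fixed first $t$ columns, Lebesgue measure on the others is $dB\,dZ$. Define

$$H_\epsilon=I+B^T(\epsilon I+UU^T)^{-1}B,$$

$$\mathcal D_\epsilon=\det(\epsilon I+UU^T+BB^T)=\det(\epsilon I+A)\det H_\epsilon.$$

The Schur complement and Woodbury formulas give

$$\det(\epsilon I+GG^T)=\mathcal D_\epsilon\det(\epsilon I+ZH_\epsilon^{-1}Z^T).\tag{2}$$

Let $G'$ be obtained by replacing $Z$ with

$$Z'=2^{-1/2}ZH_\epsilon^{-1/2}H_{\epsilon/2}^{1/2}.$$

The map $G\mapsto G'$ is a bijection outside a null set. Put

$$N=H_\epsilon^{-1/2}H_{\epsilon/2}H_\epsilon^{-1/2},\qquad \Phi=\ln\frac{\det(\epsilon I+A)}{\det(\frac\epsilon2I+A)}\ge\frac\chi2.$$

Then $I\preceq N\preceq2I$ and

$$\Phi=\ln\det N+\ln(\mathcal D_\epsilon/\mathcal D_{\epsilon/2}),$$

where both terms are nonnegative.

The Jacobian of the map is $2^{-t(p-t)/2}(\det N)^{t/2}$. When $(G,\epsilon)$ is replaced by $(G',\epsilon/2)$, the last determinant in (2) is divided by $2^t$. So the determinant factor of the weight is multiplied by $2^{tp/2}(\mathcal D_\epsilon/\mathcal D_{\epsilon/2})^{p/2}$. Since $p\ge t$,

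$$w_{\epsilon/2}(G')\,dG'\ge2^{t^2/2}\,e^{t\Phi/2+qg/2}\,w_\epsilon(G)\,dG,\tag{3}$$

where $g=\|Z\|_F^2-\|Z'\|_F^2\ge0$.

Now suppose $(G,h)$ is regular. We have $\|Z'\|\le\|Z\|\le2$ and $\mathrm{tr}(N-I)\le2\ln\det N\le2\Phi$. Therefore

$$\|Z'\|_F^2=\tfrac12\mathrm{tr}(ZNZ^T)\le\tfrac12\|Z\|_F^2+4\Phi,$$

that is, $\|Z\|_F^2\le2g+8\Phi$.

The difference $\Delta=G'^TG'-W=\mathrm{diag}(0,\ Z'^TZ'-Z^TZ)$ satisfies

$$\Delta V=0,\qquad\|\Delta\|\le4,\qquad\|\Delta\|_*\le4g+16\Phi.$$

By (1), the likelihood falls by at most the factor $e^{tg/16+t\Phi/4}$. Combining this with (3) gives

$$\int\mathbf 1_{\rm regular}\,e^{t\Phi/4}\,\mathcal L(h\mid W)\,w_\epsilon(G)\,dG\le2^{-t^2/2}\int\mathcal L(h\mid G'^TG')\,w_{\epsilon/2}(G')\,dG'.$$

Integrate over $h$, divide by $\mathcal Z_\epsilon$, and apply Lemma 1(a). ∎

### B. The hard instance

Assume the conditions of Theorem 1, so that $q\ge\ell^a$. Set

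$$K=\ell^{2a},\quad\epsilon=1/K,\quad J=\lfloor\log_K(\kappa/9)\rfloor,\quad\lambda_j=K^{J+1-j},\quad\beta_j=\ell^4\lambda_j,$$

$$w=\lfloor q/\ell\rfloor,\quad t=\lfloor q/\ell^2\rfloor,\quad D=\lfloor q/\ell^3\rfloor,\quad m=\lfloor\ell^{a-17}\rfloor,\quad\gamma=\frac1{8\ell}.$$

Then $2\le J\le\ln\kappa=\delta\ell$. The number $k=m^{J-1}$ satisfies

$$\tfrac13\,\ell^{-2a}\kappa^{1/2-9/a}\le k\le\sqrt\kappa,\tag{4}$$

because $m\ge\ell^{-18}\sqrt K$, $\ell^{18J}\le\kappa^{9/a}$ and $K^{J+1}>\kappa/9$.

*The Hessian.* Select $J$ disjoint blocks of $w$ coordinates, and let $\Omega_j$ extract block $j$. Let $\mathcal H_j$ be the subspace of vectors that vanish on blocks $1,\dots,j-1$. Let $e_1,\dots,e_D$ be coordinate vectors outside all blocks, with span $\mathcal B$.

Draw independent matrices $G_j\sim\pi_\epsilon$ acting on $\mathcal H_j$, with $p=\dim\mathcal H_j$. Extend them by zero to $\mathbb R^q$, and put

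$$W_j=G_j^TG_j,\qquad Q=I+\sum_{j=1}^J\lambda_jW_j,\qquad F_j=\Omega_jQ.$$

The matrix $F_j$ depends only on $W_1,\dots,W_j$.

**Lemma 3.** *With probability at least $0.9$, all of the following hold:*

*(a) $\|G_j\|\le2$ for all $j$, and hence $Q\in\mathcal Q$;*

*(b) $\lambda_j\|W_jx\|\le6\sqrt\ell\,(\|F_jx\|+\|\Omega_jx\|)$ for all $j$ and $x$;*

*(c) $b^TQ^{-1}b\ge\|b\|^2/2$ for all $b\in\mathcal B$.*

*Proof.* Write $G_j=\Lambda_j\Gamma_j/\sqrt q$ as in Lemma 1(b), and let $\mathbf\Gamma_j=[\Gamma_1^T\ \cdots\ \Gamma_j^T]$. The matrix $\Omega_j\mathbf\Gamma_j$ is standard Gaussian of size $w\times2tj$, and $2tJ\le4\delta w$.

By (F1), with probability at least $0.9$, for all $j$,

$$\|\Gamma_j\|\le2\sqrt q,\qquad\sigma_{\min}(\Omega_j\mathbf\Gamma_j)\ge\sqrt w/2,\qquad\|P_{\mathcal B}\mathbf\Gamma_J\|\le\sqrt w/2.$$

Here $P_{\mathcal B}$ is the orthogonal projection onto $\mathcal B$. Part (a) follows, since $\|Q\|\le1+8K^J\le\kappa$.

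For (b), let $z$ have blocks $z_i=\lambda_i\Lambda_iG_ix$, $i\le j$. Then

$$\Omega_j(Q-I)x=\Omega_j\mathbf\Gamma_jz/\sqrt q,\qquad\lambda_j\|W_jx\|\le2\|z_j\|.$$

So $\lambda_j\|W_jx\|\le4\sqrt{q/w}\,\|\Omega_j(Q-I)x\|$, and $q/w\le2\ell$.

For (c), let $\mathcal R$ be the column space of $\mathbf\Gamma_J$. Every $y\in\mathcal R$ satisfies $\|P_{\mathcal B}y\|\le\|\Omega_Jy\|$, so $\|P_{\mathcal B}y\|^2\le\|y\|^2/2$. Hence $\|P_{\mathcal R}b\|^2\le\|b\|^2/2$ for $b\in\mathcal B$. Finally, $Q$ acts as the identity on $\mathcal R^\perp$. ∎

*The noise.* Partition time into consecutive *windows of level $j$*, of length $Dm^{j-1}$, for $j=1,\dots,J$. A window of level $j+1$ consists of $m$ windows of level $j$. A window of level $J$ is called a *period* and has length $Dk$.

For each window of level $j<J$, draw a matrix $E_j\in\mathbb R^{q\times w}$. For each time $n$, draw a vector $z_n\in\mathbb R^q$. All their entries are independent $N(0,\gamma^2/q)$ variables. Write $E_{j,n}$ for the matrix in use at time $n$.

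Fix $\rho\in[1/2,\sqrt\kappa]$ and a sequence $b_n\in\mathcal B$ with $\|b_n\|\le\rho$. The gradient is $g_n=Qx_n-b_n$, and the measurement is

$$Y_n=g_n+\sum_{j<J}E_{j,n}\Omega_jg_n+\nu_nz_n,\qquad\nu_n=\frac{\|x_n\|+1}\kappa.\tag{5}$$

In the *truncated* version, each $E_j$ or $z_n$ of norm greater than $2\gamma$ is replaced by zero. Since $\|x_n\|\le\|g_n\|+\rho$, the truncated noise satisfies

$$\|\xi_n\|\le2\gamma J\|g_n\|+\frac{2\gamma(\rho+1)}\kappa.\tag{6}$$

This implies Assumption 3.

We analyze one period with the untruncated noise. Its initial memory state may depend on $Q$, on $\omega$ and on the noise of earlier periods. Let $\mathcal G$ be the event that the conclusions of Lemma 3 hold and no truncation is needed in this period.

The period contains at most $(J+1)Dk\le\ell qe^\ell$ windows and time steps. As $q\ge\ell^{20}$, fact (F1) gives $\mathbb P(\mathcal G)\ge0.8$.

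### C. The information collected in a window

Let $v$ be a window of level $j$. Let $X_v$ have as columns the projections onto $\mathcal H_j$ of the queries $x_n$, $n\in v$. Define the positive definite matrix

$$(\mathcal K_v)_{nn'}=\nu_n^2\,\mathbf 1\{n=n'\}+\sum_{i<j}\mathbf 1\{n,n'\text{ share a window of level }i\}\,\langle F_ix_n,F_ix_{n'}\rangle.$$

Put

$$\Sigma_v=X_v\mathcal K_v^{-1}X_v^T,\qquad d_v=d_{\beta_j}(\Sigma_v),\qquad d_\beta(\Sigma)=\mathrm{tr}\big[\beta^2\Sigma(I+\beta^2\Sigma)^{-1}\big].$$

The number $d_v$ counts the directions in which $W_j$ has been measured accurately.

Choose measurably a $t$-dimensional subspace $V_v\subset\mathcal H_j$ containing the top $2D$ eigenvectors of $\Sigma_v$. For $j=J$, we also include the projections onto $\mathcal H_J$ of $D$ output vectors $\hat z_1,\dots,\hat z_D$. These may be any functions of $\omega$, the initial state and the measurements of the period. There is room for them, since $3D\le t$.

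Let $P$ be the projection onto $\mathcal H_j\ominus V_v$, and put $\chi_v=\chi(W_j,V_v)$. An eigenvalue of $\Sigma_v$ that is at least $\beta_j^{-2}$ contributes at least $1/2$ to $d_v$. Therefore

$$d_v\le D\quad\Longrightarrow\quad\|P\Sigma_vP\|\le\beta_j^{-2}.\tag{7}$$

**Lemma 4.** *Let $\chi_0=\ell^{3-a}q$. For every window $v$,*

$$\mathbb P(\mathcal G,\ d_v\le D,\ \chi_v>\chi_0)\le2e^{-q}.$$

*Proof.* Write $\beta=\beta_j$ and omit the index $v$. Condition on $\omega$, on all $G_i$ with $i\ne j$, and on the matrices $E_i$, $i\ge j$, that are in use in $v$. The matrix $G_j$ still has law $\pi_\epsilon$.

*Step 1: the likelihood.* Put $\Pi=I+\sum_{j\le i<J}E_i\Omega_i$. Since $\Omega_ib_n=0$, equation (5) reads

$$Y_n=\Pi Qx_n-b_n+\sum_{i<j}E_{i,n}F_ix_n+\nu_nz_n.$$

The matrices $F_i$, $i<j$, are now fixed. Start the window from a fixed memory state. Then the queries, and hence $X,\mathcal K,\Sigma,V$, are functions of the observation $h=(Y_n)_{n\in v}$.

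Let $\Xi$ have columns $Y_n-\Pi Qx_n+b_n$. For fixed queries, its rows are independent $N(0,\gamma^2\mathcal K/q)$ vectors. For adaptive queries, each $x_n$ is determined by earlier observations, so the successive conditional laws are the same. Thus

$$\mathcal L(h\mid W_j)=\mathrm{const}(h)\,\exp\Big(-\frac q{2\gamma^2}\mathrm{tr}(\Xi\mathcal K^{-1}\Xi^T)\Big).$$

With $\Upsilon=\Xi\mathcal K^{-1}X^T$, it follows that

$$\ln\frac{\mathcal L(h\mid W_j+\Delta)}{\mathcal L(h\mid W_j)}=\frac q{\gamma^2}\Big[\lambda_j\mathrm{tr}(\Pi\Delta\Upsilon^T)-\frac{\lambda_j^2}2\mathrm{tr}(\Pi\Delta\Sigma\Delta\Pi^T)\Big].\tag{8}$$

*Step 2: regularity.* Suppose that $\|G_j\|\le2$, $\|\Pi\|\le2$, $d_v\le D$, and

$$\|\Upsilon(\Sigma+\beta^{-2}I)^{-1/2}\|\le6\gamma.\tag{9}$$

By (7), $\|\Upsilon P\|\le9\gamma/\beta$. Let $\Delta=P\Delta P$ be symmetric with $\|\Delta\|\le4$. Then (8) is at least

$$-q\,(144\ell^{-3}+512\ell^{-6})\|\Delta\|_*\ge-t\|\Delta\|_*/64.$$

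So the pair $(G_j,h)$ is regular.

*Step 3: the memory.* Apply Lemma 2 and Markov's inequality to each of the $2^S$ possible initial states. The actual run is one of these runs. So the probability that it satisfies the conditions of Step 2 and has $\chi_v>\chi_0$ is at most

$$2^S\exp\big(t/4+4tq\sqrt\epsilon-t\chi_0/8\big)\le e^{-q}.$$

The last inequality uses $S+q\le q^2\ell^{-a}$, $\sqrt\epsilon=\ell^{-a}$ and $t\chi_0/8\ge q^2\ell^{1-a}/16$.

*Step 4: the bound (9).* The event $\mathcal G$ implies $\|G_j\|\le2$ and $\|\Pi\|\le2$. It remains to bound the probability that $d_v\le D$ while (9) fails in the actual run.

Condition also on $G_j$ and on the actual initial state. The noise of levels below $j$ and the vectors $z_n$ in $v$ are independent of these. Write $\mathcal K=\mathcal C^T\mathcal C$ with $\mathcal C$ upper triangular. The columns $\zeta_n$ of $\Xi\mathcal C^{-1}$ are the normalized innovations, so they are independent $N(0,\gamma^2I/q)$ vectors. The columns $\tilde x_n$ of $X\mathcal C^{-1}$ are predictable. Moreover,

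$$\Upsilon=\sum_n\zeta_n\tilde x_n^T,\qquad\Sigma=\sum_n\tilde x_n\tilde x_n^T.$$

Apply (F2) with $s=3q$ to $u^T\zeta_n$, for each $u$ in a $1/2$-net of the unit sphere with at most $5^q$ points. With probability at least $1-e^{-q}$,

$$\|\Upsilon(\Sigma+\beta^{-2}I)^{-1/2}\|^2\le\frac{4\gamma^2}q\big(\ln\det(I+\beta^2\Sigma)+6q\big).$$

Since $\mathcal K\succeq\mathrm{diag}(\nu_n^2)$, we have $\mathrm{tr}\,\Sigma\le\kappa^2Dk$, and so $\beta^2\mathrm{tr}\,\Sigma\le\kappa^7q$.

If $d_v\le D$, then at most $2D$ eigenvalues of $\beta^2\Sigma$ exceed $1$, and the others sum to at most $2D$. By concavity,

$$\ln\det(I+\beta^2\Sigma)\le2D\ln\Big(1+\frac{\kappa^7q}{2D}\Big)+2D\le18D\ln\kappa\le q.$$

This gives (9). ∎

**Lemma 5.** *Suppose $\mathcal G$ holds. Let $u$ be a window of level $j+1$. If all its subwindows $v$ of level $j$ satisfy $d_v\le D$ and $\chi_v\le\chi_0$, then $d_u\le D$.*

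*Proof.* The matrix $\mathcal K_u$ is block diagonal, with blocks

$$\mathcal K_v^+=\mathcal K_v+\big(\langle F_jx_n,F_jx_{n'}\rangle\big)_{n,n'\in v}.$$

So $\Sigma_u$ is the compression to $\mathcal H_{j+1}$ of $\sum_v\Sigma_v^+$, where $\Sigma_v^+=X_v(\mathcal K_v^+)^{-1}X_v^T$.

The function $d_\beta$ does not increase under compression, by eigenvalue interlacing. It is subadditive, because $(I+\beta^2\Sigma)^{-1}$ decreases with $\Sigma$. Writing $\beta=\beta_{j+1}$, we get

$$d_u\le\sum_vd_\beta(\Sigma_v^+),\qquad d_\beta(\Sigma_v^+)=\beta^2\,\mathrm{tr}\big[X_v(\mathcal K_v^++\beta^2X_v^TX_v)^{-1}X_v^T\big].$$

We use twice the equivalence

$$X^THX\preceq\mathcal M\quad\Longleftrightarrow\quad\|H^{1/2}X\mathcal M^{-1/2}\|\le1,\tag{10}$$

valid for $H\succeq0$ and $\mathcal M\succ0$. By (7) and (10), $\mathcal K_v\succeq\beta_j^2X_v^TPX_v$.

Take a coefficient vector $\sigma$, and put $x=\sum_{n\in v}\sigma_nx_n$ and $y=X_v\sigma$. Then

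$$\sigma^T(\mathcal K_v^++\beta^2X_v^TX_v)\sigma\ge\beta_j^2\|Py\|^2+\|F_jx\|^2+\beta^2\|y\|^2.\tag{11}$$

Let $y_1=y-Py\in V_v$, and let $A$ be the compression of $W_j$ to $V_v$. Since $W_jy=W_jx$, Lemma 3 gives

$$\lambda_j\|Ay_1\|\le\lambda_j\|W_jx\|+4\lambda_j\|Py\|\le6\sqrt\ell\,(\|F_jx\|+\|y\|)+4\lambda_j\|Py\|.$$

Also $\beta\ge\lambda_j\epsilon\ge1$. Hence the right side of (11) is at least $y^THy$, where

$$H=\frac{\lambda_j^2}{C\ell}\,\mathrm{diag}(A^2+\epsilon^2I,\ I)$$

in the splitting of $\mathcal H_j$ into $V_v$ and its complement. By (10) and $\beta=\ell^4\epsilon\lambda_j$,

$$d_\beta(\Sigma_v^+)\le\beta^2\,\mathrm{tr}\,H^{-1}\le C\ell^9(2\chi_v+q\epsilon^2)\le\ell^{13-a}q.$$

Summing over the $m$ subwindows gives $d_u\le q\ell^{-4}\le D$. ∎

### D. Proofs of Theorem 1 and Corollary 1

**Lemma 6.** *Run a method with $S$ bits for one period with the truncated noise. With probability at least $1/2$, we have $Q\in\mathcal Q$ and*

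$$\frac1D\sum_{i=1}^D\|\hat z_i-\rho Q^{-1}e_i\|^2\ge\frac{\epsilon\rho^2}{32}.\tag{12}$$

*Proof.* On $\mathcal G$ the truncated and untruncated runs coincide. By Lemma 4 and a union bound, with probability at least $1/2$ the event $\mathcal G$ holds and every window with $d_v\le D$ has $\chi_v\le\chi_0$. We work on this event.

A window of level $1$ has $D$ queries, so $d_v\le\mathrm{rank}\,\Sigma_v\le D$. Induction with Lemma 5 shows that the whole period satisfies $d_v\le D$, and therefore $\chi_v\le\chi_0$.

Suppose (12) fails. Then the matrix with columns $\hat z_i-\rho Q^{-1}e_i$ has at most $D/2$ singular values above $\sqrt\epsilon\rho/4$. So there is a subspace of coefficient vectors $\sigma$, of dimension at least $D/2$, on which

$$\|x-Q^{-1}b\|\le\sqrt\epsilon\,\|b\|/4,\qquad x=\sum_i\sigma_i\hat z_i,\quad b=\rho\sum_i\sigma_ie_i.$$

Let $y\in V_v$ be the projection of $x$ onto $\mathcal H_J$. Since $b\in\mathcal H_J$, Lemma 3(c) gives $\langle b,y\rangle=\langle b,x\rangle\ge\|b\|^2/4$. Thus $\|y\|\ge\|b\|/4$, and $\sigma\mapsto y$ is injective on this subspace.

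On the other hand, $\lambda_J\|G_JQ^{-1}b\|^2\le b^TQ^{-1}b\le\|b\|^2$ and $\lambda_J=1/\epsilon$. Hence

$$\|G_Jy\|=\|G_Jx\|\le\tfrac32\sqrt\epsilon\,\|b\|\le6\sqrt\epsilon\,\|y\|.$$

So the compression of $W_J$ to $V_v$ has at least $D/2$ eigenvalues not exceeding $36\epsilon$. This gives $\chi_v\ge D/74>\chi_0$, a contradiction. ∎

*Proof of Theorem 1.* Take $\rho=k/2$. Let $b_n$ visit $\rho e_1,\dots,\rho e_D$ cyclically, moving linearly from each point to the next in $k$ steps. Put $\theta_n=Q^{-1}b_n$. For $Q\in\mathcal Q$, Assumption 2 holds because $\|b_{n+1}-b_n\|\le1$ and $\|\theta_n\|\le\rho\le R$. Assumption 3 holds by (6).

In each period, let $\hat z_i$ be the estimate at the time when $b_n=\rho e_i$. Let $p_r(Q)$ be the conditional probability of (12) in period $r$. Lemma 6 gives

$$\mathbb E[\mathbf 1\{Q\in\mathcal Q\}\,p_r(Q)]\ge1/2\quad\text{for every }r.$$

By the reverse Fatou lemma, some fixed $Q\in\mathcal Q$ has $\limsup_rp_r(Q)\ge1/2$. For this $Q$,

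$$\limsup_{n\to\infty}\mathbb E\|\hat\theta_n-\theta_n\|^2\ge\frac{\epsilon\rho^2}{64}=\Big(\frac{k\ell^{-a}}{16}\Big)^2.$$

Now apply (4). ∎

*Proof of Corollary 1.* By (4), the method makes at most $k$ measurements. Take $\rho=1$ and run it successively on $b=e_1,\dots,e_D$, allotting $k$ steps to each run and clearing the memory between runs. By (6), the noise is admissible. Apply Lemma 6 to the $D$ outputs. For some $Q\in\mathcal Q$ and some $i$, the mean squared error is at least $\epsilon/64$. ∎

### E. Proof of Theorem 2

By Assumption 3, $\|\theta_n\|\le R$ and the choice of $\tau$,

$$\|\mathsf{Mul}(z)-Qz\|\le\delta\|Qz\|+\delta\|z\|\le2\delta\|Qz\|.\tag{13}$$

Put $Q_j=Q+s_jI$. We prove by induction that

$$\|Q_j\,\mathsf{Solve}_j(y)-y\|\le6\delta\|y\|.\tag{14}$$

For $j=0$ this follows from $\|Q\|\le\delta s_0$. For $j\ge1$, the matrix

$$B=Q_jQ_{j-1}^{-1}=I-(s_{j-1}-s_j)Q_{j-1}^{-1}$$

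has spectrum in $[\alpha^2,1]$. By the induction hypothesis, the vector $r$ in $\mathsf{Pass}_j$ differs from $Bx-y$ by at most $6\delta\|x\|$. Put $u^*=B^{-1}y$ and

$$\Psi^2=(u-u^*)^TB(u-u^*)+\alpha^2\|v-u^*\|^2.$$

An exact step multiplies $\Psi^2$ by at most $1-\alpha$. To check this, shift $u^*$ to zero and take an eigenvalue $\lambda$ of $B$. Convexity of the square and $\alpha^2\le\lambda\le1$ give

$$\lambda u_+^2+\alpha^2v_+^2\le(1-\alpha)\big[\alpha^2v^2+\lambda(2xu-x^2)\big]\le(1-\alpha)(\lambda u^2+\alpha^2v^2).$$

An error in $r$ changes $\Psi$ by at most $\sqrt2$ times its norm, and $\|x\|\le\alpha^{-2}\|y\|+\Psi/\alpha$. Including rounding,

$$\Psi_+\le(1-\alpha/4)\Psi+9\delta\alpha^{-2}\|y\|.$$

Initially $\Psi\le\sqrt2\|y\|/\alpha$. So $u$ and $v$ always have norm at most $3\alpha^{-2}\|y\|$. At the end of the loop,

$$\|Bu-y\|\le\Psi\le37\delta^{5/8}\|y\|.$$

For the output $z$ of $\mathsf{Pass}_j$, the identity $Q_jz-y=B(Q_{j-1}z-u)+(Bu-y)$ now gives $\|Q_jz-y\|\le\sqrt\delta\,\|y\|$, rounding included.

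By (13) and $\|Qz\|\le\|Q_jz\|$, the stored vector $y'$ is within $3\delta\|y\|$ of $y-Q_jz$. Thus $\|y'\|\le2\sqrt\delta\,\|y\|$, and the second pass leaves a residual of at most $2\delta\|y\|$. This proves (14).

Since $s_{j_*}\le1/8$, the vector $z=\mathsf{Solve}_{j_*}(y)$ satisfies $\|Qz-y\|\le\|y\|/4$. Each level multiplies the number of measurements by at most $20\alpha^{-1}\ln(1/\delta)$, and $\alpha^{-2j_*}\le\kappa/\delta^2$. So one call uses

$$k_*\le(\kappa/\delta^2)^{1/2+\varrho}$$

measurements.

Let $g$ be the gradient at $\hat\theta$ at the start of a cycle. Then $\|y-g\|\le\delta\|g\|+2$, and the drift adds at most $k_*+1$ during the cycle. The next cycle therefore starts with

$$\|g_+\|\le\|g\|/2+k_*+5.$$

As $Q\succeq I$, we obtain $\limsup_n\|\hat\theta_n-\theta_n\|\le3k_*+11$.

A vector in a ball of radius $r_1$ can be stored with accuracy $r_2\le r_1$ in $Cq\ln(2r_1/r_2)$ bits. Each of the $O(\ln\kappa)$ levels stores four vectors, at $Cq\ln\kappa$ bits each. The vectors $\hat\theta$ and $y$ need $Cq\ln(\kappa R)$ bits. The position in the recursion is a function of $n$. ∎

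### F. Proof of Theorem 3

Fix a $1/16$-net of $\mathcal Q$ in operator norm, with at most $(1+32\kappa)^{q(q+1)/2}$ elements, in a cyclic order. Fix also a finite $1/2$-net $\mathcal U$ of the unit sphere. The method stores an element $H$ of the first net and an estimate $\hat\theta$.

At even times it takes the next $u\in\mathcal U$ in cyclic order. If $\|\mathsf{Mul}(H^{-1}u)-u\|>1/8$, it replaces $H$ by its successor.

At odd times it measures at $\hat\theta$ and replaces $\hat\theta$ by $\hat\theta-H^{-1}Y_n$, rounded with accuracy $1/\kappa$. If the norm of the result exceeds $11\kappa R$, it resets $\hat\theta$ to zero. The memory is as stated.

By (13), a net element within $1/16$ of $Q$ is never rejected. So $H$ is eventually constant and passes the test for every $u\in\mathcal U$. By (13) again, $\|QH^{-1}u-u\|\le3/16$ on $\mathcal U$. Hence $\|I-QH^{-1}\|\le3/8$.

From then on, unless there is a reset, the gradients at $\hat\theta$ at consecutive odd times satisfy

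$$\|g_+\|\le(3/8+2\delta)\|g\|+4\le\|g\|/2+4.$$

After one reset the estimate stays within radius $11\kappa R$, so no second reset occurs. Thus $\limsup_n\|\hat\theta_n-\theta_n\|\le9$ on every path. The errors are uniformly bounded, so the reverse Fatou lemma gives the same bound in mean square. ∎
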